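# Threshold variable selection under weak nonlinearity: a sixth-power law

Claude

*Autonomous unpublished manuscript*

Jiang and Xia (2011) select the threshold variable of a smooth threshold autoregression by penalizing the direction of its coefficient vector, and they obtain oracle properties at a fixed parameter. We determine how many observations any selector needs. We assume Gaussian noise, the Gaussian transition function, fixed orders $p,q\ge2$, and bounded parameters that satisfy their stationarity condition with a fixed margin. Suppose that the model is at distance at least $\delta$ from linearity, with $\delta$ small, and that the nonzero entries of the direction have modulus at least $\beta$. Then the minimax sample size for selection is of exact order $\beta^{-2}\delta^{-6}$. For fixed $\beta$, a sample of order $\delta^{-2}$ already suffices to reject linearity and to discard all but two candidate sets of lags, so the final choice costs the cube of that number. A suitably tuned direction adaptive lasso, with weight exponent of order $\log(1/\delta)$, attains the bound.

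Keywords and phrases: Smooth threshold AR model, Minimax lower bound, Direction adaptive lasso, Weak identification.

## 1. INTRODUCTION

In a threshold autoregression (Tong and Lim, 1980) the dynamics change when a threshold variable crosses a level. In the smooth threshold autoregression (STAR) of Chan and Tong (1986) they change gradually. To let the data choose the threshold variable, Jiang and Xia (2011) considered the STAR$(p,q)$ model

$$y_t=a_0+\sum_{j=1}^p a_jy_{t-j}+\Big(b_0+\sum_{j=1}^p b_jy_{t-j}\Big)\Phi\Big(\theta_0+\sum_{j=1}^q\theta_jy_{t-j}\Big)+\varepsilon_t, \tag{1}$$

where $\Phi$ is the standard normal distribution function, with density $\varphi$. Write $\vartheta=(\theta_1,\dots,\theta_q)^\top$ and $\tilde\vartheta=\vartheta/\|\vartheta\|=(\tilde\theta_1,\dots,\tilde\theta_q)^\top$. They estimate the set $K=\{j\ge1:\theta_j\ne0\}$ by applying the adaptive lasso of Zou (2006) to the direction $\tilde\vartheta$. Their theory lets the sample size $T$ grow with the parameter held fixed. It leaves open how large $T$ must be, and whether another selector could do with less.

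We answer both questions in the following setting. The orders $p,q\ge2$ are fixed, and the $\varepsilon_t$ are $N(0,1)$ variables independent of the past. For fixed $A\ge1$ and $0<\rho<1$, the parameter $\eta=(a,b,\theta)$ lies in

$$\Theta=\Big\{\eta:\ |a_0|,|b_0|,\|\theta\|\le A,\quad \sup_{0\le u\le1}\sum_{j=1}^p|a_j+b_ju|\le\rho\Big\}. \tag{2}$$

The last constraint is the stationarity condition of Jiang and Xia with a margin. Put $m=\max(p,q)$ and $X_t=(y_{t-1},\dots,y_{t-m})^\top$, and write (1) as $y_t=g_\eta(X_t)+\varepsilon_t$. The Markov chain $\{X_t\}$, with kernel $\mathsf P_\eta$, has the following standard properties.

**Lemma 1.1.** *For each $\eta\in\Theta$ the chain has a unique stationary law $\pi_\eta$. The following hold with constants $C,\kappa,c_R>0$ and $\varrho<1$ that do not depend on $\eta$.*

1. *Under $\pi_\eta$, $E\exp(4\kappa\|X_t\|^2)\le C$.*
2. *For every $R$, the $m$-step transition density from $x$ to $x'$ is at least $c_R$ when $\|x\|,\|x'\|\le R$.*
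3. *$\|\mathsf P_\eta^n(x,\cdot)-\pi_\eta\|_{TV}\le C(1+\|x\|)\varrho^n$.*

We observe $y_1,\dots,y_T$, $T>m$, from the stationary process. The strength of the nonlinearity is measured by

$$\delta(\eta)^2=\min_{h\text{ affine}}E_\eta\{g_\eta(X_t)-h(X_t)\}^2,$$

which is the excess prediction error of the best linear AR$(m)$ model. Define

$$\Theta(\delta)=\{\eta\in\Theta:\delta(\eta)\ge\delta\},\qquad \Theta(\delta,\beta)=\Big\{\eta\in\Theta(\delta):\min_{j\in K}|\tilde\theta_j|\ge\beta\Big\}.$$

We show that, for small $\delta$, selection over $\Theta(\delta,\beta)$ needs a sample of order exactly $\beta^{-2}\delta^{-6}$, while testing linearity needs order $\delta^{-2}$. The reason is that a flat transition hides which variable is the regressor and which is the threshold variable. The functions

$$y_{t-2}\{\Phi(cy_{t-1})-\tfrac12\}\qquad\text{and}\qquad y_{t-1}\{\Phi(cy_{t-2})-\tfrac12\}$$

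both equal $c\,\varphi(0)y_{t-1}y_{t-2}+O(c^3)$. They are at distance of order $c$ from linearity and of order $c^3$ from each other. Most of the work lies in proving that no pair of models in $\Theta$ is worse, at any angle between their directions.

Expanding the transition function about zero slope is the device of Luukkonen, Saikkonen and Teräsvirta (1988) for testing linearity, and Teräsvirta (1994) chooses the delay by comparing such tests. With the threshold variable given, weak identification in STAR models has been studied by Andrews and Cheng (2013) for a small regime difference, by Ekner and Nejstgaard (2013) for a steep transition, and by Buncic (2017) for the exponential transition. Mendes (2026) treats selection of the number of regimes.

The closest lower bounds that we know are those of Nguyen, Ho and Rinaldo (2024) for independent data. They show that an interaction between sigmoid gates and linear experts slows estimation when too many experts are fitted. In our problem the number of regimes is correct. Leeb and Pötscher (2008) showed that small coefficients make oracle properties nonuniform. Our factor $\beta^{-2}$ is of that kind, but the factor $\delta^{-6}$ is present even for a single threshold lag. We obtain uniform rates from an inverse inequality for pairs of parameters, as Heinrich and Kahn (2018) do for mixtures. Logarithmic losses are avoided by the Bautin ideal argument described by Françoise and Yomdin (1997).

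Section 2 gives the lower bound. Section 3 shows that least squares attains it, and that a list of two candidates is much cheaper. Section 4 treats the direction adaptive lasso. Section 5 gives an example in which less noise makes selection harder. All proofs are in the Appendix.

## 2. THE LOWER BOUND

Fix an error level $\alpha\in(0,1/2)$. From now on constants depend only on $p,q,A,\rho$ and $\alpha$, and $C$ may change from line to line. Vectors of slopes are padded with zeros to length $m$. Since $\Phi(-z)=1-\Phi(z)$, the direction is determined only up to sign. We therefore compare unit vectors by

$$d(u,v)=\min\{\|u-v\|,\|u+v\|\}.$$

**Theorem 2.1.** *There are $c_0>0$ and $\delta_0\in(0,1]$ such that the following hold for $0<\delta\le\delta_0$ and $0<\beta\le1$.*

1. *Selection: if $T\le c_0\beta^{-2}\delta^{-6}$, every selector $\hat K$ satisfies*
$$\sup_{\eta\in\Theta(\delta,\beta)}P_\eta(\hat K\ne K)>\alpha.$$
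2. *Estimation: for every $T$, every estimator $\hat v$ of the direction satisfies*
$$\sup_{\eta\in\Theta(\delta)}P_\eta\big(d(\hat v,\tilde\vartheta)\ge c_0\min\{1,\delta^{-3}T^{-1/2}\}\big)>\alpha.$$
3. *Detection: if $T\le c_0\delta^{-2}$, every test of Gaussian white noise against $\Theta(\delta)$ has an error probability greater than $\alpha$.*

The proof uses the pair

$$g(x)=\tfrac\rho2(v^\top x)\{\Phi(c\,u^\top x)-\tfrac12\},\qquad g_*(x)=\tfrac\rho2(u^\top x)\{\Phi(c\,v^\top x)-\tfrac12\}, \tag{3}$$

where $c$ is of order $\delta$ and $u,v$ are unit vectors at distance of order $\beta$.

*Remark 2.2.* The lower bound is not special to $\Phi$. Let $F$ be a distribution function with bounded third derivative, and suppose that $F'(\tau)>0$ and $F''(\tau)=0$ for some $|\tau|<A$. The logistic function is an example. The proof applies unchanged with $F(\tau+s)-F(\tau)$ in place of $\Phi(s)-1/2$, and with constants depending also on $F$ and $\tau$. If the condition $F''(\tau)=0$ is dropped, the same proof shows that the pair still requires order $\beta^{-2}\delta^{-4}$ observations. Thus the gap between detection and selection persists when the threshold is off centre.

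## 3. THE CONDITIONAL LEAST SQUARES ESTIMATOR

Let $\|f\|_B=\sup_{\|x\|\le1}|f(x)|$. When $\vartheta=0$ we allow $\tilde\vartheta$ to be any unit vector, so that the set of pairs $(\eta,\tilde\vartheta)$ is compact. The next inequality is the basis of the upper bounds for selection.

**Theorem 3.1.** *For all $\eta,\eta_*\in\Theta$,*

$$\delta(\eta)^3\,d(\tilde\vartheta,\tilde\vartheta_*)\le C\,\|g_\eta-g_{\eta_*}\|_B. \tag{4}$$

The pair (3) shows that (4) is sharp in both factors at once.

Let $\eta^{LS}$ be a global minimizer over $\Theta$ of

$$Q_T(\eta)=\sum_{t=m+1}^T\{y_t-g_\eta(X_t)\}^2,$$

and let $g^{LS}$ be the fitted function. Write $\mathbf b=(b_1,\dots,b_p)^\top$, $\ell=b_0+\mathbf b^\top x$ and $z=\theta_0+\vartheta^\top x$. Then

$$\nabla^2g_\eta(x)=\vartheta\,\xi(x)^\top+\xi(x)\,\vartheta^\top,\qquad \xi(x)=\varphi(z)\{\mathbf b-z\ell\,\vartheta/2\}. \tag{5}$$

Put $D(g)=\sup_{\|x\|\le1}\|\nabla^2g(x)\|$, in the operator norm. Let $\hat x$ attain this supremum for $g^{LS}$, and let $\hat\xi$ be the fitted value of $\xi(\hat x)$. The two factors in (5) give two candidate sets,

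$$\hat K_1=\{1\le j\le q:|\tilde\theta_j^{LS}|>\beta/2\},\qquad \hat K_2=\{1\le j\le q:|\hat\xi_j|>\beta\|\hat\xi\|/2\}.$$

**Theorem 3.2.** *There are constants $C,C'$ such that the following hold for $0<\delta,\beta\le1$.*

1. *Estimation: for every $\eta\in\Theta(\delta)$,*
$$P_\eta\big(d(\tilde\vartheta^{LS},\tilde\vartheta)\le C\delta^{-3}T^{-1/2}\big)\ge1-\alpha.$$
2. *Selection: if $T\ge C\beta^{-2}\delta^{-6}$, then $P_\eta(\hat K_1=K)\ge1-\alpha$ for every $\eta\in\Theta(\delta,\beta)$.*
3. *Detection: if $T\ge C\delta^{-2}$, the test that rejects linearity when $D(g^{LS})>C'T^{-1/2}$ errs with probability at most $\alpha$, both at every linear model in $\Theta$ and on $\Theta(\delta)$.*
4. *Two candidates: if $T\ge C\beta^{-4}\delta^{-2}$, then $P_\eta(K\in\{\hat K_1,\hat K_2\})\ge1-\alpha$ for every $\eta\in\Theta(\delta,\beta)$.*

Parts 1–3 match Theorem 2.1. For fixed $\beta$, nonlinearity can be detected down to $\delta\asymp T^{-1/2}$, but the threshold variable can be selected uniformly only down to $\delta\asymp T^{-1/6}$. By part 4, the whole gap comes from a choice between two of the $2^q-1$ subsets.

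## 4. THE DIRECTION ADAPTIVE LASSO ESTIMATOR

The direction adaptive lasso of Jiang and Xia minimizes

$$Q_T(\eta)+\lambda\sum_{j=1}^q\tilde w_j|\tilde\theta_j|,\qquad \tilde w_j=|\tilde\theta_j^{LS}|^{-\gamma}.$$

We take a global minimizer over $\Theta$, with the convention $\infty\cdot0=0$, and denote the support of its direction by $K^{DAL}$.

**Theorem 4.1.** *There is $C_1\ge1$ with the following property. If $0<\delta,\beta\le1$, $\gamma>0$ and*

$$C_1(C_1\delta^{-3})^\gamma\,T^{(1-\gamma)/2}\le\lambda\le\delta^3(\beta/2)^\gamma\,T^{1/2}, \tag{6}$$

*then $P_\eta(K^{DAL}=K)\ge1-\alpha$ for every $\eta\in\Theta(\delta,\beta)$.*

For fixed $\delta,\beta,\gamma$, the conditions $\lambda/\sqrt T\to0$ and $\lambda T^{(\gamma-1)/2}\to\infty$ of Jiang and Xia imply (6) for large $T$. In our setting their selection consistency is therefore uniform over $\Theta(\delta,\beta)$. The interval (6) is nonempty exactly when

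$$T\ge4C_1^2\,\beta^{-2}\delta^{-6}\,(C_1\delta^{-3})^{2/\gamma}.$$

If $\gamma\ge\max\{1,\log(1/\delta)\}$, the last factor is at most $C_1^2e^6$. With this exponent and $\delta\le\delta_0$, no selector improves on the worst-case sample size of the direction adaptive lasso by more than a constant factor.

*Remark 4.2.* The tuning (6) uses $\delta$ and $\beta$, whereas $\hat K_1$ uses only $\beta$. We do not know whether the extra factor $\delta^{-6/\gamma}$ is needed for fixed $\gamma$. The upper bounds use the boundedness of $\Theta$ and do not cover the abrupt limit $\|\vartheta\|\to\infty$.

## 5. A SMALL NOISE EXAMPLE

In an autoregression the noise also generates the design. With little noise the process explores only a short, nearly linear piece of the transition function. Flat transitions therefore arise in models with fixed coefficients. Consider

$$\begin{aligned}
\text{Model 1:}\quad y_t&=y_{t-2}\{\Phi(y_{t-1})-\tfrac12\}+\sigma\varepsilon_t,\\
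\text{Model 2:}\quad y_t&=y_{t-1}\{\Phi(y_{t-2})-\tfrac12\}+\sigma\varepsilon_t,
\end{aligned}$$

with $\sigma$ known. The risk of a test is the average of its two error probabilities.

**Proposition 5.1.** *Let $\sigma\to0$ and $h\in(0,\infty)$.*

1. *If $T\sigma^2\to h$, the minimal risk for testing Model 1 against $y_t=\sigma\varepsilon_t$ tends to $\Phi(-\sqrt{h/(8\pi)})$.*
2. *If $T\sigma^6\to h$, the minimal risk for testing Model 1 against Model 2 tends to $\Phi(-\sqrt{h/(24\pi)})$.*

A risk of 5% thus requires about $68\sigma^{-2}$ observations for detection and $204\sigma^{-6}$ for selection. At $\sigma=0.2$ these limiting formulas give 1,700 and 3.2 million.

## APPENDIX A. PROOFS

*Proof of Lemma 1.1.* Let $r=\rho^{1/m}$ and $V(x)=\max_jr^{j-1}|x_j|$. By (2),

$$|g_\eta(x)|\le2A+\rho\max_j|x_j|\le2A+rV(x).$$

Hence

$$V(X_{t+1})\le rV(X_t)+2A+|\varepsilon_t|. \tag{7}$$

The $m$-step density is a product of $m$ normal densities whose arguments are bounded when $\|x\|,\|x'\|\le R$. This gives part 2.

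We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose that a kernel satisfies $\mathsf PV\le r'V+L$ with $r'<1$. Suppose also that $\mathsf P(x,\cdot)$ dominates a fixed measure of mass $\epsilon'>0$ for all $x$ in $\{V\le R\}$, where $R>2L/(1-r')$. Then it has a unique invariant law, and the total variation distance to that law after $n$ steps is at most $C(1+V(x))\varrho^n$. The constants $C$ and $\varrho<1$ depend only on $r',L,R,\epsilon'$. Applied to $\mathsf P_\eta^m$, this gives existence, uniqueness and part 3.

Finally, start the chain at zero and iterate (7). By Jensen's inequality,

$$E\exp\{sV(X_n)^2\}\le E\exp\{s(2A+|\varepsilon_1|)^2/(1-r)^2\},$$

which is finite for small $s>0$. Letting $n\to\infty$ gives part 1. □

**Lemma A.1.** *Let $\eta,\eta_*\in\Theta$ and $e^2=E_\eta(g_\eta-g_{\eta_*})^2(X_t)$. Then $\|\pi_\eta-\pi_{\eta_*}\|_{TV}\to0$ as $e\to0$. The total variation distance between the two laws of $(y_1,\dots,y_T)$ tends to zero as $Te^2\to0$. Both limits are uniform in $\eta,\eta_*$ and $T$.*

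*Proof.* Start both chains from $\pi_\eta$. The Kullback–Leibler divergence between their $n$-step paths is $ne^2/2$, so by Pinsker's inequality the path laws are within $e\sqrt n/2$. Lemma 1.1 then gives

$$\|\pi_\eta-\pi_{\eta_*}\|_{TV}\le e\sqrt n/2+C\varrho^n\qquad\text{for every }n.$$

This proves the first claim. The distance between the laws of the samples is at most $e\sqrt T/2+\|\pi_\eta-\pi_{\eta_*}\|_{TV}$, which proves the second. □

*Proof of Theorem 2.1.* Let $u=(1,0,\dots,0)^\top$. Let $v=(\sqrt{1-\beta^2},\beta,0,\dots,0)^\top$ if $\beta\le2^{-1/2}$, and $v=(0,1,0,\dots,0)^\top$ otherwise. The two vectors have different supports, their nonzero entries are at least $\beta$, and $\beta\le d(u,v)=\|u-v\|\le2\beta$. For $0<c\le1$ both models in (3) lie in $\Theta$.

Write $\Phi(s)-1/2=s\psi(s)$, where $\psi(s)=\int_0^1\varphi(ws)\,dw$. Since $\varphi'(0)=0$ and $\varphi''$ is bounded, $|\psi'(s)|\le C|s|$.

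As $c\to0$, both $g/c$ and $g_*/c$ tend to $\frac\rho2\varphi(0)(u^\top x)(v^\top x)$, uniformly in $\|x\|\le1$ and in $u,v$. By compactness, the distance of this quadratic from the affine functions in $L^2$ of the unit ball is bounded below. The stationary densities are bounded below on that ball by parts 1 and 2 of Lemma 1.1. So there is $C_0$ such that both models have $\delta(\eta)\ge c/C_0$ for small $c$. Take $c=C_0\delta$. For $\delta\le\delta_0$, both models then lie in $\Theta(\delta,\beta)$.

Next,

$$|g(x)-g_*(x)|=\tfrac\rho2c\,|u^\top x|\,|v^\top x|\,|\psi(cu^\top x)-\psi(cv^\top x)|\le C\beta c^3\|x\|^4.$$

Thus $e\le C\beta\delta^3$. By Lemma A.1 there is $c_1>0$ such that the laws of the samples are at distance less than $1-2\alpha$ whenever $T\beta^2\delta^6\le c_1$. The two error probabilities of any test between them then sum to more than $2\alpha$. This proves part 1.

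For part 2, take $\beta=\min\{1,c_1^{1/2}\delta^{-3}T^{-1/2}\}$ and note that the events $d(\hat v,u)<\beta/2$ and $d(\hat v,v)<\beta/2$ are disjoint. For part 3, compare $g$ with the zero function, for which $e\le C\delta$. A sufficiently small $c_0$ serves in all three parts. □

With $\kappa$ as in Lemma 1.1, define

$$\|h\|_\kappa=\max_{|\mathbf i|\le m+6}\ \sup_{x\in\mathbb R^m}e^{-\kappa\|x\|^2}|\partial^{\mathbf i}h(x)|,\qquad \mathcal F=\{g_{\eta_*}-g_\eta:\eta,\eta_*\in\Theta\}.$$

**Lemma A.2.** *$\|f\|_\kappa\le C\|f\|_B$ for all $f\in\mathcal F$.*

*Proof.* We use three classical facts about the ring of germs of holomorphic functions at a point $w_0\in\mathbb C^n$ (Gunning and Rossi, 1965, Chapter II).

(a) Every ideal is finitely generated.

For the other two, let $F_1,\dots,F_k$ be holomorphic on a neighbourhood $U$ of $w_0$. Let $\mathcal I$ be the set of holomorphic functions on $U$ whose germs at $w_0$ lie in the ideal generated by the $F_i$.

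(b) $\mathcal I$ is closed under locally uniform convergence.

(c) There are a neighbourhood $U'$ of $w_0$ and a constant $C$ such that every bounded $F\in\mathcal I$ equals $\sum_ih_iF_i$ on $U'$, with $\sup_{U'}|h_i|\le C\sup_U|F|$.

For $w=(\eta,\eta_*)$, the function $f_w(x)=g_{\eta_*}(x)-g_\eta(x)$ is entire in $(w,x)$. Fix $w_0\in\Theta^2$. For complex $z$ we have $|\Phi^{(j)}(z)|\le C_j(1+|z|)^{j+1}e^{(\operatorname{Im}z)^2/2}$. Hence a small enough complex ball $U$ about $w_0$ satisfies

$$\sup_{w\in U}|\partial_x^{\mathbf i}f_w(x)|\le Ce^{\kappa\|x\|^2},\qquad x\in\mathbb R^m,\quad |\mathbf i|\le m+6.$$

Consider the ideal generated by the germs of $w\mapsto f_w(x)$, for real $x$ with $\|x\|\le1$. By (a), it is generated by finitely many of these germs, say $F_i(w)=f_w(x^{(i)})$.

Each Taylor coefficient of $f_w$ at $x=0$ is a limit of difference quotients, locally uniformly in $w$. By (b) it belongs to $\mathcal I$. Summing the Taylor series and using (b) again shows that $w\mapsto\partial^{\mathbf i}_xf_w(x)$ belongs to $\mathcal I$ for every $x\in\mathbb R^m$. Now (c) gives, for $w\in U'\cap\Theta^2$,

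$$|\partial_x^{\mathbf i}f_w(x)|\le Ce^{\kappa\|x\|^2}\max_i|f_w(x^{(i)})|\le Ce^{\kappa\|x\|^2}\|f_w\|_B.$$

Finitely many such sets $U'$ cover $\Theta^2$. □

*Proof of Theorem 3.1.* Write $g=g_\eta$, $g_*=g_{\eta_*}$, $f=g-g_*$ and $\epsilon=\|f\|_B$.

*Step 1. Reductions.* By (5), $\nabla^2g/\varphi(z)$ is a polynomial of degree at most two, and $\varphi(z)$ is bounded below on the unit ball. So $\|\nabla^2g(x)\|\le CD(g)(1+\|x\|)^2$ for all $x$. Taylor's formula and Lemma 1.1 give

$$\delta(\eta)\le CD(g). \tag{8}$$

It is therefore enough to prove $D(g)^3d(\tilde\vartheta,\tilde\vartheta_*)\le C\epsilon$.

The quantity $D$ is bounded on $\Theta$, so Lemma A.2 gives $|D(g)^3-D(g_*)^3|\le C\epsilon$. This settles the case where $\vartheta$ or $\vartheta_*$ is zero. It also allows us to interchange the two models, so we assume $\|\vartheta_*\|\le\|\vartheta\|$.

Using $\Phi(z)=1-\Phi(-z)$, we arrange that $\vartheta^\top\vartheta_*\ge0$. We then rotate the coordinates so that

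$$\vartheta=c(1,\zeta,0,\dots,0)^\top,\qquad \vartheta_*=c_*(1,-\zeta,0,\dots,0)^\top,$$

with $0<c_*\le c\le A$ and $0\le\zeta\le1$. All coefficients remain bounded, and Lemma A.2 remains valid with another constant. Since $d(\tilde\vartheta,\tilde\vartheta_*)\le2\zeta$, we may assume $\zeta>0$.

Up to affine functions,

$$g=G(x_1+\zeta x_2)+H(x_1+\zeta x_2)\sum_{i\ge2}n_ix_i,\qquad g_*=G_*(x_1-\zeta x_2)+H_*(x_1-\zeta x_2)\sum_{i\ge2}n_{*i}x_i,$$

where

$$\begin{aligned}
H(u)&=\Phi(\tau+cu), & G(u)&=(l_0+l_1cu)H(u),\\
H_*(u)&=\Phi(\tau_*+c_*u), & G_*(u)&=(l_{*0}+l_{*1}cu)H_*(u).
\end{aligned}$$

Here $|\tau|,|\tau_*|,|l_0|,|l_{*0}|\le A$. Put $N=|l_0|+|l_1|$. The slope $l_1c$ is bounded, so $Nc\le C$.

*Step 2. Second derivatives along the bisector.* At $x=(u,0,\dots,0)$, and for $i\ge3$,

$$\begin{aligned}
\partial_{11}f&=G''-G_*'',\\
\partial_{12}f&=\zeta(G''+G_*'')+n_2H'-n_{*2}H_*',\\
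\partial_{22}f&=\zeta^2(G''-G_*'')+2\zeta(n_2H'+n_{*2}H_*'),\\
\partial_{1i}f&=n_iH'-n_{*i}H_*',\qquad \partial_{2i}f=\zeta(n_iH'+n_{*i}H_*').
\end{aligned}$$

Write $h=\mathcal O(e)$ if the derivatives of $h(u)$ of orders $0,\dots,4$ at $u=0$ are bounded by $Ce$. By Lemma A.2, each function above is $\mathcal O(\epsilon)$. Therefore

$$G''-G_*''=\mathcal O(\epsilon), \tag{9}$$

$$2\zeta G''+n_2H'-n_{*2}H_*'=\mathcal O(\epsilon), \tag{10}$$

$$n_2H'+n_{*2}H_*'=\mathcal O(\epsilon/\zeta), \tag{11}$$

and $n_iH'=\mathcal O(\epsilon/\zeta)$ for $i\ge3$.

With $s=cu$, we have $G''(u)=c^2P(s)\varphi(\tau+s)$, where

$$P(s)=2l_1-(\tau+s)(l_0+l_1s)=P_0+P_1s+P_2s^2.$$

The coefficients of $P$ are bounded by $CN$. Since $P_1=-l_0-\tau l_1$ and $P_2=-l_1$, we also have $|P_1|+|P_2|\ge N/C$. Adding and subtracting (10) and (11) at $u=0$ gives

$$c|n_2|+c_*|n_{*2}|\le C(\zeta Nc^2+\epsilon/\zeta). \tag{12}$$

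It follows that

$$D(g)\le C\Big(Nc^2+c\sum_{i\ge2}|n_i|\Big)\le C(Nc^2+\epsilon/\zeta).$$

As $D(g)$ is bounded, $D(g)^3\le C(N^3c^6+\epsilon/\zeta)$. It remains to show that

$$\zeta N^3c^6\le C\epsilon. \tag{13}$$

Because $Nc\le C$, the bound $\zeta Nc^4\le C\epsilon$ implies (13). We may thus assume

$$\epsilon<\iota\,\zeta Nc^4, \tag{14}$$

where $\iota>0$ is a small constant to be fixed last. The constants below do not depend on $\iota$.

*Step 3. The ratio of the two Gaussian factors.* Let $r=c_*/c\in(0,1]$. Then

$$\frac{\varphi(\tau_*+rs)}{\varphi(\tau+s)}=\frac{\varphi(\tau_*)}{\varphi(\tau)}E(s),\qquad E(s)=e^{\mu s+\nu s^2/2}=\sum_{j\ge0}E_js^j,$$

with $\mu=\tau-r\tau_*$ and $\nu=1-r^2\ge0$. In particular,

$$E_1=\mu,\qquad E_2=\frac{\mu^2+\nu}2,\qquad E_4=\frac{\mu^4+6\mu^2\nu+3\nu^2}{24}.$$

Put $\omega=|\mu|+\nu$. It is bounded, and it is within constant factors of $|\tau_*-\tau|+|r-1|$. Moreover $\omega/2\le|E_1|+E_2\le C\omega$.

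Divide (10) by $c^2\varphi(\tau+cu)$, and set $k=n_{*2}c_*\varphi(\tau_*)/\{c^2\varphi(\tau)\}$. The left side becomes $2\zeta P(s)+n_2/c-kE(s)$. Comparing Taylor coefficients, with $P_3=P_4=0$, gives

$$|2\zeta P_j-kE_j|\le C\epsilon c^{-2-j},\qquad j=1,\dots,4. \tag{15}$$

The cases $j=1,2$ yield $\zeta N\le C|k|\omega+C\epsilon c^{-4}$. For small $\iota$, (14) absorbs the last term, so

$$\zeta N\le C|k|\omega. \tag{16}$$

*Step 4. The case $\omega\le\omega_0$, for a small constant $\omega_0$.* By (12) and (16), $|k|\le C|k|\omega+C\epsilon/(\zeta c^2)$. For small $\omega_0$ this gives

$$|k|\le C\epsilon/(\zeta c^2). \tag{17}$$

We next bound $N\omega$. For a function $h(s)$, let $[h]=\max_{2\le j\le6}|h^{(j)}(0)|$. For a polynomial, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. We claim that

$$\|L\|_1+\|R\|_1\le C\big[L(s)\Phi(\tau+s)+R(s)\varphi(\tau+s)\big] \tag{18}$$

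for all polynomials $L$ and $R$ of degrees at most one and two.

The second derivative of the function in brackets is $\varphi(\tau+s)$ times a polynomial of degree at most four. If the bracket vanishes, so does this polynomial, and the function is affine. Letting $s\to-\infty$ shows that the function is zero. Letting $s\to+\infty$ then shows that $L=0$, and hence $R=0$. Homogeneity and compactness in $|\tau|\le A$ prove (18).

Let $l(s)=l_0+l_1s$ and $l_*(s)=l_{*0}+l_{*1}s$, and put

$$\Gamma(s)=l_*(s)\Phi(\tau_*+rs)-l(s)\Phi(\tau+s).$$

By (9),

$$|\Gamma^{(j)}(0)|\le C\epsilon c^{-j},\qquad 2\le j\le6. \tag{19}$$

Expanding in $(\tau_*,r)$ about $(\tau,1)$ gives

$$\Gamma(s)=(l_*-l)(s)\,\Phi(\tau+s)+l_*(s)\{\tau_*-\tau+(r-1)s\}\varphi(\tau+s)+\Gamma_1(s),$$

with $[\Gamma_1]\le C\|l_*\|_1\omega^2$. The norm of a product of two affine polynomials is at least a constant times the product of their norms. So (18) and (19) give

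$$\|l_*-l\|_1+\|l_*\|_1\,\omega\le C\epsilon c^{-6}+C\|l_*\|_1\,\omega^2.$$

For small $\omega_0$ the last term is absorbed, and $N\omega\le C\epsilon c^{-6}$ follows. We now fix $\omega_0$. Combining this bound with (16) and (17),

$$\zeta N^2\le C|k|\,N\omega\le\frac{C\epsilon^2}{\zeta c^8}.$$

Hence $\zeta Nc^4\le C\epsilon$, which proves (13) in this case.

*Step 5. The case $\omega>\omega_0$.* Since $\nu\ge0$, we have $E_4\ge1/C$. Then (15) with $j=4$ gives $|k|\le C\epsilon c^{-6}$, and (16) gives $\zeta Nc^6\le C\epsilon$. To obtain (13) it suffices to show that $N\le C$.

By (14) and (19), the derivatives of $\Gamma$ of orders $2,3,4$ at zero are bounded by $C\iota N$. The terms of $\Gamma$ containing $l_0$ and $l_{*0}$ have bounded derivatives. The remaining part is $sW(s)$, where

$$W(s)=l_{*1}\Phi(\tau_*+rs)-l_1\Phi(\tau+s).$$

So the derivatives of $W'$ of orders $0,1,2$ at zero are bounded by $C(1+\iota N)$. The same is then true of $W'(s)/\varphi(\tau+s)$, which equals $k'E(s)-l_1$ for a constant $k'$. Thus

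$$|k'-l_1|+|k'|(|E_1|+E_2)\le C(1+\iota N).$$

As $|E_1|+E_2\ge\omega_0/2$ and $|l_0|\le A$, we get $N\le C(1+\iota N)$. Fixing $\iota$ small enough gives $N\le C$. □

In what follows, sums over $t$ run from $m+1$ to $T$.

**Lemma A.3.** *There are $C$ and $T_0$ such that, for every $\eta\in\Theta$ and $T\ge T_0$, the following hold together with probability at least $1-\alpha$:*

$$\sum_tf(X_t)^2\ge T\|f\|_B^2/C\quad\text{for all }f\in\mathcal F, \tag{20}$$

$$\Big|\sum_t\varepsilon_th(X_t)\Big|\le C\sqrt T\,\|h\|_\kappa\quad\text{for all smooth }h, \tag{21}$$

$$\sum_te^{2\kappa\|X_t\|^2}\le CT. \tag{22}$$

*Proof.* By Lemma A.2, $\|\nabla f\|\le C\|f\|_B$ on $\{\|x\|\le2\}$. So the unit ball can be covered by a fixed finite family of small balls such that every $f\in\mathcal F$ satisfies $|f|\ge\|f\|_B/2$ on one of them. For (20) it suffices that each ball be visited at least $T/C$ times.

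Observe the chain at the times $t_j=m+1+jm$, for $0\le j\le n=\lfloor(T-m-1)/m\rfloor$. Choose $R$ so that $P_\eta(\|X_t\|>R)\le\alpha/8$ on $\Theta$. By Markov's inequality, at least half of $X_{t_0},\dots,X_{t_{n-1}}$ have norm at most $R$, except with probability $\alpha/4$. From each such state, the next observed state falls in a given ball with probability at least some $c'>0$, by Lemma 1.1.

The number of visits minus the sum of the conditional probabilities of a visit is a martingale with variance at most $n$. By Chebyshev's inequality, every ball therefore receives at least $c'n/4$ visits, outside a further event of probability $O(1/n)$. That probability is at most $\alpha/4$ for $T\ge T_0$.

For (21), let $\|h\|_\kappa<\infty$ and $\bar h(x)=e^{-2\kappa\|x\|^2}h(x)$. Then $\bar h(x)=\int_{v\le x}\partial_1\cdots\partial_m\bar h(v)\,dv$, with the inequality taken coordinatewise. Hence

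$$\Big|\sum_t\varepsilon_th(X_t)\Big|\le C\|h\|_\kappa\int(1+\|v\|)^me^{-\kappa\|v\|^2}|S(v)|\,dv,$$

where $S(v)=\sum_t\varepsilon_te^{2\kappa\|X_t\|^2}I(v\le X_t)$. This is a sum of martingale differences, so $ES(v)^2\le CT$ by Lemma 1.1. The integral does not depend on $h$ and has mean at most $C\sqrt T$. Markov's inequality now gives (21), and likewise (22), each outside an event of probability $\alpha/4$. □

On the event of Lemma A.3, every $\eta_*\in\Theta$ satisfies, with $f=g_{\eta_*}-g_\eta$,

$$Q_T(\eta_*)-Q_T(\eta)=\sum_tf(X_t)^2-2\sum_t\varepsilon_tf(X_t)\ge T\|f\|_B^2/C-C\sqrt T\,\|f\|_B. \tag{23}$$

*Proof of Theorem 3.2.* By enlarging $C$ we may assume $T\ge T_0$. We work on the event of Lemma A.3. By (23) and Lemma A.2,

$$\|g^{LS}-g_\eta\|_B+D(g^{LS}-g_\eta)\le C'T^{-1/2}. \tag{24}$$

Theorem 3.1 now gives part 1. Part 2 follows, because thresholding at $\beta/2$ recovers $K$ from any unit vector $v$ with $d(v,\tilde\vartheta)<\beta/2$.

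If $g_\eta$ is affine, (24) gives $D(g^{LS})\le C'T^{-1/2}$. If $\eta\in\Theta(\delta)$ and $T\delta^2$ is large, then (8) and (24) give $D(g^{LS})\ge\delta/C>C'T^{-1/2}$. This proves part 3.

For part 4, let $\Pi$ be the orthogonal projection onto $\vartheta^\perp$. By (5), $\Pi\,\nabla^2g_\eta\,\Pi=0$. For any vectors $u,v$, the matrix $uv^\top+vu^\top$ has norm $\|u\|\|v\|+|u^\top v|$. Applying this to the fitted Hessian at $\hat x$, with and without the projection, gives

$$\|\Pi\vartheta^{LS}\|\,\|\Pi\hat\xi\|\le C'T^{-1/2},\qquad 2\|\vartheta^{LS}\|\,\|\hat\xi\|\ge D(g^{LS})\ge\delta/C.$$

So the sines of the angles that $\vartheta^{LS}$ and $\hat\xi$ make with $\vartheta$ have product at most $C/(\delta\sqrt T)$. The distance $d$ is at most $\sqrt2$ times the sine. When $T\beta^4\delta^2$ is large, one of the two normalized vectors is therefore at distance less than $\beta/2$ from $\tilde\vartheta$. □

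*Proof of Theorem 4.1.* The constants $C$ in this proof do not depend on $C_1$ or $\gamma$. Put $r=C_1\delta^{-3}T^{-1/2}$. Condition (6) reads

$$C_1\sqrt T\,r^\gamma\le\lambda\le\delta^3\sqrt T\,(\beta/2)^\gamma.$$

It forces $r\le\beta/2$, and so $T\ge T_0$ if $C_1$ is large. We work on the event of Lemma A.3. For large $C_1$, the previous proof gives $d(\tilde\vartheta^{LS},\tilde\vartheta)\le r$. Hence

$$\lambda\tilde w_j\le\delta^3\sqrt T\quad(j\in K),\qquad \lambda\tilde w_j\ge C_1\sqrt T\quad(j\notin K). \tag{25}$$

*Step 1. No true lag is lost.* Let $\hat\eta$ be the minimizer, $v$ its direction, and $f=g_{\hat\eta}-g_\eta$. Comparing the criterion at $\hat\eta$ and at $\eta$, and using (25) and Theorem 3.1,

$$Q_T(\hat\eta)-Q_T(\eta)\le\lambda\sum_{j\in K}\tilde w_j(|\tilde\theta_j|-|v_j|)\le\sqrt{qT}\,\delta^3d(v,\tilde\vartheta)\le C\sqrt T\,\|f\|_B.$$

By (23), $\|f\|_B\le CT^{-1/2}$. For large $C_1$, Theorem 3.1 then gives $d(v,\tilde\vartheta)\le r\le\beta/2$. So $v_j\ne0$ for all $j\in K$, and

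$$s=\Big(\sum_{j\notin K}v_j^2\Big)^{1/2}\le\frac12.$$

Also $\hat\vartheta\ne0$. Otherwise $g_{\hat\eta}$ would be affine, and (8) and Lemma A.2 would give $\delta\le CT^{-1/2}$. This contradicts $r\le1/2$ for large $C_1$.

*Step 2. No false lag is kept.* Suppose that $s>0$. Multiply the coefficients $\hat\theta_j$, for $j\in\{1,\dots,q\}\setminus K$, by $1-h$ with $h\ge0$ small. The parameter stays in $\Theta$.

Let $\Sigma_1$ and $\Sigma_0$ be the sums of $\lambda\tilde w_j|v_j|$ over $j\in K$ and over $j\notin K$. Both are finite, because the criterion is finite at $\eta$. Along this path the penalty is

$$\frac{\Sigma_1+(1-h)\Sigma_0}{\{1-s^2+(1-h)^2s^2\}^{1/2}}.$$

By (25), its derivative at $h=0$ is

$$s^2\Sigma_1-(1-s^2)\Sigma_0\le\big(\sqrt q-\tfrac34C_1\big)\sqrt T\,s.$$

The derivative of the regression function along the path is

$$\dot g(x)=-\hat\ell\,\varphi(\hat z)\sum_{j\notin K}\hat\theta_jx_j,$$

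and $\|\dot g\|_\kappa\le Cs$. The derivative of $Q_T$ is $-2\sum_t\{\varepsilon_t-f(X_t)\}\dot g(X_t)$. By (21), (22) and Lemma A.2, its modulus is at most

$$C\sqrt T\,s+CT\|f\|_B\,s\le C\sqrt T\,s.$$

For large $C_1$ the criterion therefore has a negative derivative at $h=0$, which contradicts minimality. Hence $s=0$. □

*Proof of Proposition 5.1.* Divide the observations by $\sigma\le1$. The noise variance becomes one, and the regression functions become

$$g(x)=x_2\{\Phi(\sigma x_1)-\tfrac12\},\qquad g_*(x)=x_1\{\Phi(\sigma x_2)-\tfrac12\}.$$

Both lie in $\Theta$ with $p=q=2$, $A=1$ and $\rho=1/2$. By Lemma A.1, starting both chains from the stationary law of Model 1 changes the minimal risk by $o(1)$. Under Model 1, the log-likelihood ratio is then

$$\Lambda=\sum_t\varepsilon_t\Delta_t-\tfrac12\sum_t\Delta_t^2,\qquad \Delta_t=(g_*-g)(X_t).$$

We have $\Phi(s)-1/2=\varphi(0)(s-s^3/6)+O(|s|^5)$, and the rescaled process satisfies $|y_t-\varepsilon_t|\le\sigma\|X_t\|^2$. With the moment bound of Lemma 1.1, these give

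$$\Delta_t=\sigma^3\{\varphi(0)Z_t/6+O_{L^2}(\sigma)\},\qquad Z_t=\varepsilon_{t-1}\varepsilon_{t-2}(\varepsilon_{t-1}^2-\varepsilon_{t-2}^2).$$

Here $EZ_t^2=15-18+15=12$. The remainder is determined by the past, so its contribution to $\Lambda$ is $o_p(1)$ when $T\sigma^6\to h$.

The law of large numbers and the central limit theorem for finitely dependent sequences give $\Lambda\Rightarrow N(-v/2,v)$, with $v=12h\varphi(0)^2/36=h/(6\pi)$. The minimal risk is $\frac12E\min(1,e^\Lambda)$, which tends to $\Phi(-\sqrt v/2)$. This proves part 2.

For part 1, take $g_*=0$. Then $\Delta_t=-\sigma\{\varphi(0)\varepsilon_{t-1}\varepsilon_{t-2}+O_{L^2}(\sigma)\}$, and the same argument gives $v=h/(2\pi)$. □

## REFERENCES

[1] Andrews, D. W. K. and Cheng, X. (2013). Maximum likelihood estimation and uniform inference with sporadic identification failure. *J. Econometrics* **173** 36–56.

[2] Buncic, D. (2017). Identification and estimation issues in exponential smooth transition autoregressive models. Sveriges Riksbank Working Paper 344.

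[3] Chan, K. S. and Tong, H. (1986). On estimating thresholds in autoregressive models. *J. Time Ser. Anal.* **7** 179–190.

[4] Ekner, L. E. and Nejstgaard, E. (2013). Parameter identification in the logistic STAR model. Discussion Paper 13-07, Department of Economics, University of Copenhagen.

[5] Françoise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* **146** 185–205.

[6] Gunning, R. C. and Rossi, H. (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall, Englewood Cliffs.

[7] Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI* 109–117. Birkhäuser, Basel.

[8] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

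[9] Jiang, Q. and Xia, Y. (2011). Threshold variable selection via a $L_1$ penalty approach. *Stat. Interface* **4** 137–148.

[10] Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142** 201–211.

[11] Luukkonen, R., Saikkonen, P. and Teräsvirta, T. (1988). Testing linearity against smooth transition autoregressive models. *Biometrika* **75** 491–499.

[12] Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

[13] Nguyen, H., Ho, N. and Rinaldo, A. (2024). Sigmoid gating is more sample efficient than softmax gating in mixture of experts. arXiv:2405.13997.

[14] Teräsvirta, T. (1994). Specification, estimation, and evaluation of smooth transition autoregressive models. *J. Amer. Statist. Assoc.* **89** 208–218.

[15] Tong, H. and Lim, K. S. (1980). Threshold autoregression, limit cycles and cyclical data. *J. Roy. Statist. Soc. Ser. B* **42** 245–292.

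[16] Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101** 1418–1429.
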